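# Keeping Track of Implicit Knowledge in Partially Observable Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an agent that has learned a partially observable domain up to bisimilarity and goes on acting in it. The agent can predict all its observations, but its implicit knowledge of action effects still changes with its history. We determine how much of the history it must remember. For knowledge that looks one step ahead, the smallest domain with the right observations suffices. For every domain and every lookahead, as the number $h$ of unobserved propositions grows, the number of memory states required is constant, or $\Theta(2^h)$, or $2^{2^{(\kappa+o(1))h2^h}}$. We characterise the three cases and obtain $\kappa$ from a linear programme. The lower bounds hold even for a single formula of size $O(h)$. The same programme gives the growth rate of the behavioural equivalence domain of Bolander, Gierasimczuk and Occhipinti Liberman (2021), and the number of symbols needed to represent implicit knowledge in dynamic epistemic logic (DEL).

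## 1 Introduction

This paper is about a task that begins when domain learning ends, namely *keeping track* of what one knows. We first describe the task and our results informally.

Bolander, Gierasimczuk and Occhipinti Liberman [1] show how an agent can learn all that is learnable about a deterministic, partially observable domain. The agent is left with a set of *hypotheses*: the domains over its vocabulary that no experiment distinguishes from the real one. It *implicitly knows* whatever holds in all of them. To keep this knowledge up to date, it runs all the hypotheses side by side, in a structure called the *behavioural equivalence domain*. Is that necessary? How much must an agent remember once it has nothing left to learn?

One might expect the answer to be "very little", since no future observation will eliminate a hypothesis. But think of an agent in a familiar house that might contain a silent alarm, which goes off at most once. Can the agent be sure that its last step did not set off the alarm? It can if every mechanism that this step could have triggered would already have been triggered earlier. Whether that is so depends on the route the agent has taken, although it saw nothing unexpected along the way.

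We show that questions of this kind can require about as much memory as the entire behavioural equivalence domain, on a doubly logarithmic scale. Fix the observable behaviour of a domain, and let the vocabulary contain $h$ further symbols that are never observed. Suppose the agent keeps track of what it knows about the next $d$ steps. Then the memory it needs depends on the cycles of the smallest domain with that behaviour:

- If there is no cycle shorter than $d$, constantly many bits suffice.
- If there are such cycles, but they are locally isolated, it needs $h+O(1)$ bits.
- Otherwise it needs $2^{(\kappa_d+o(1))h2^h}$ bits, for an explicit rational $\kappa_d\geq 1$.

Take the four-state light switch domain of [1] with four additional unobserved symbols. Looking one step ahead takes two bits. Looking three steps ahead takes more than $10^{52}$.

Section 2 defines the task, and Section 3 introduces the constant $\kappa_d$. Sections 4–6 contain the results: upper bounds in Section 4, matching lower bounds and the main theorem in Section 5, and the representation in DEL, which was left as future work in [1], in Section 6. We discuss related work in Section 7 and open questions in Section 8.

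## 2 Domains and implicit knowledge

We use the deterministic domains of [1]. Throughout, $A$ is a finite, non-empty set of actions, and logarithms are to base 2.

**Definition 1.** A *domain* $\mathcal D$ over a finite set $P$ of propositional symbols consists of

- a set of states $S\subseteq 2^P$, with a successor $s\cdot a\in S$ for each $s\in S$ and $a\in A$;
- an initial state $s_0$, from which every state is reachable;
- for each state $s$, an observation $Obs(s)=(o^+,o^-)$ with $o^+\subseteq s$ and $o^-\subseteq P\setminus s$.

We extend the notation $s\cdot w$ to sequences $w\in A^*$. A sequence executed from the initial state is a *history*. States $s,t$, possibly of different domains, are *bisimilar* if $Obs(s\cdot w)=Obs(t\cdot w)$ for all $w$. This agrees with the relational definition by [1, Lemma 1].

A *hypothesis* for $\mathcal D$ is a domain over $P$ whose initial state is bisimilar to $s_0$. The *behavioural equivalence domain* $\mathcal B(\mathcal D)$ is the synchronous composition of all hypotheses. Its states are the tuples that list, for some history $w$, the state of each hypothesis after $w$.

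In [1], static formulas are evaluated in these tuples. The learner is also said to know things about action effects, for instance that $p$ regains its truth value after three executions of $a$ [1, Example 4]. We formalise this by executing the actions inside each hypothesis.

**Definition 2.** *Formulas* are given by
$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid[a]\phi,$$
where $s\models p$ iff $p\in s$, and $s\models[a]\phi$ iff $s\cdot a\models\phi$. The *depth* of $\phi$ is its nesting depth of action modalities. A formula is *known after* $w$ if it holds after $w$ in every hypothesis, and *possible after* $w$ if it does so in some hypothesis.

We write $[a_1\cdots a_n]$ for $[a_1]\cdots[a_n]$, and $\chi(s)$ for the conjunction of literals that completely describes a valuation $s$.

**Example 1.** Let $P=\{p\}$ and $A=\{a\}$, and suppose nothing is ever observed. The formula $p\wedge[a]\neg p\wedge[aa]\neg p$ says that the current state is $\{p\}$ and that $a$ maps both valuations to $\emptyset$. It is possible initially. After one execution of $a$ its negation is known, since a hypothesis with those transitions cannot be in $\{p\}$. The agent has gained knowledge without discarding any hypothesis.

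**Definition 3.** A *$d$-tracker* for $\mathcal D$ is a finite deterministic automaton reading histories, such that any two histories leading to the same state give the same current observation and the same known formulas of depth at most $d$. We write $\mathrm{mem}_d(\mathcal D)$ for the least number of states of a $d$-tracker.

Note that $\mathcal B(\mathcal D)$ is a $d$-tracker for every $d$.

Let $H$ be a set of $h$ new symbols. We write $\mathcal D^h$ for $\mathcal D$ regarded as a domain over $P\cup H$, with the new symbols false and unobserved. Making them false is only a convention: every domain over $P\cup H$ with the same observable behaviour has the same hypotheses.

From now on, $\mathcal D$ and $d$ are fixed, and "hypothesis", "known" and "possible" refer to $\mathcal D^h$. We put
$$L=2^h,\qquad N=2^{|P|}L.$$
Asymptotic statements are for $h\to\infty$, with constants depending on $\mathcal D$ and $d$.

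## 3 The reduced domain and its covers

Identifying bisimilar states of $\mathcal D$ gives the *reduced domain*. We denote its state set by $Q$, its initial state by $q_0$, and its number of states by $m$. We view it as a directed multigraph with an edge $(q,a)$ from $q$ to $q\cdot a$ for each action $a$. Since a tracker determines all future observations, $\mathrm{mem}_d\geq m$.

Let $V(q)\subseteq 2^P$ be the set of valuations compatible with the observation at $q$. For $X\subseteq Q$, put
$$\mathrm{cap}(X)=\Big|\bigcup_{q\in X}V(q)\Big|.$$
Choose a state $\sigma(q)$ of $\mathcal D$ in each class $q$. Then $\sigma$ is injective and $\sigma(q)\in V(q)$.

### 3.1 Covers and realisations

**Definition 4.** A *cover* of $C\subseteq Q$ is a finite set $W$ with a surjection $\pi:W\to C$, together with a successor $t\cdot a\in\pi^{-1}(\pi(t)\cdot a)$ whenever $\pi(t)\cdot a\in C$. We say that $t$ lies *over* $\pi(t)$.

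A *realisation* is a cover of $Q$ whose states carry pairwise distinct valuations of $P\cup H$, such that the valuation of each $t$, restricted to $P$, belongs to $V(\pi(t))$.

**Lemma 1.** *A formula $\phi$ is possible after $w$ iff some realisation has a state $t$ over $q_0$ with $t\cdot w\models\phi$.*

*Proof.* Every state of a hypothesis is reachable, and hence bisimilar to a unique element of $Q$. This makes the hypothesis a realisation. Conversely, give each state $s$ of a realisation the observation of $\pi(s)$. The part reachable from a state over $q_0$ is then a hypothesis. ∎

We will use the following operation twice. Let $t$ lie over $q$ in a cover of $Q$. To *add an entrance to $t$*, add a copy of the reduced domain, delete the copy of $q$, and redirect the transitions into it to $t$. Start in the copy of $q_0$, or in $t$ if $q_0=q$. Every history is then at $t$ when it first reaches $q$.

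### 3.2 Regions and the memory exponent

A formula of depth $d$ constrains only the transitions of states fewer than $d$ steps away. We will see that what matters is whether those transitions can lead back to the present position.

**Definition 5.** Let $R_d(q)=\{q\cdot u\mid 1\leq|u|<d\}$. We call $q$ *$d$-recurrent* if $q\in R_d(q)$, that is, if $q$ lies on a cycle of length less than $d$. In that case, $C_d(q)$ is the strongly connected component of $q$ in the subgraph induced by $R_d(q)$. The sets $C_d(q)$ are the *$d$-regions*.

**Definition 6.** Let $C$ be a region, $E(C)$ the set of edges with both ends in $C$, and $\deg_C(q)$ the number of these edges that start at $q$. Let $\lambda(C)$ be the maximum of
$$\sum_{q\in C}(\deg_C(q)-1)\,x_q$$
over non-negative real vectors $x$ satisfying
$$x_q\leq\sum_{(r,a)\in E(C):\ r\cdot a=q}x_r\qquad(q\in C),\tag{1}$$
$$\sum_{q\in X}x_q\leq\mathrm{cap}(X)\qquad(X\subseteq C).\tag{2}$$
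The *memory exponent* $\kappa_d$ is the largest $\lambda(C)$ over all $d$-regions, or $0$ if there are none.

Intuitively, a hypothesis has $x_qL$ states over $q$. Condition (1) says that there are enough transitions to reach them, and (2) that there are enough valuations to name them. The objective counts transitions minus states.

The all-ones vector is feasible, because $C$ is strongly connected and $\sigma$ is injective. Hence $\lambda(C)=0$ if $C$ induces a single directed cycle, and $\lambda(C)\geq1$ otherwise.

**Example 2.** The light switch domain [1, Example 3] has four states with pairwise disjoint sets $V(s_i)$, each of size 2. The action *flip* exchanges $s_0$ and $s_1$ and loops at $s_2$ and $s_3$. The action *move* exchanges $s_0$ with $s_3$ and $s_1$ with $s_2$. The 2-regions are $\{s_0,s_3\}$ and $\{s_1,s_2\}$, giving $\kappa_2=2$. For $d\geq3$ the whole domain is a region, and $\kappa_d=8$.

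The door knocking domain of [1] is a single cycle of length 3. It has no $d$-region for $d\leq3$. For $d\geq4$ it has one, and $\kappa_d=0$.

For a case where (1) matters, let two actions both exchange two states. Suppose everything is observed in the first state and nothing in the second. Then $x_1\leq1$ and $x_2\leq2x_1$, so $\kappa_3=3$ for every $|P|\geq2$.

## 4 Tracking implicit knowledge

### 4.1 When the history can be forgotten

Our first result needs no assumption on the vocabulary.

**Proposition 1.** *For every domain, the reduced domain is a 1-tracker.*

*Proof.* Let $\phi$ have depth at most 1 and hold at a state $s$ over $q$ in some realisation. It suffices to show that $\phi$ is possible after every history $w$ leading to $q$.

For each action $a$ with $q\cdot a=q$, redefine $a$ on the states over $q$ to exchange $s$ and $s\cdot a$ and fix all others. The successors of $s$ are unchanged, so $s\models\phi$ still holds. Let $v$ be the longest suffix of $w$ whose path stays at $q$. Now $v$ permutes the states over $q$, so $t\cdot v=s$ for some such state $t$.

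If $w=v$, start at $t$. Otherwise $w=w'av$ with $q_0\cdot w'\neq q$, and we redirect to $t$ all $a$-transitions from states over $q_0\cdot w'$. In both cases Lemma 1 applies. ∎

With enough spare valuations, the same conclusion holds at greater depth, away from short cycles.

**Proposition 2.** *Suppose $q$ is not $d$-recurrent. For all sufficiently large $h$, all histories leading to $q$ have the same known formulas of depth at most $d$.*

*Proof.* We may assume $d\geq1$. Let $\phi$ have depth at most $d$ and hold at $s$ over $q$ in a realisation. Let $w$ be any history leading to $q$.

Form a cover of $Q$ from the states $s\cdot u$ with $|u|\leq d$ and a disjoint copy of the reduced domain. The states $s\cdot u$ with $|u|<d$ keep their transitions, and all other transitions lead into the copy. Only the kept transitions matter for $s\models\phi$. Since $q$ is not $d$-recurrent, $s$ is the only state over $q$ whose transitions were kept. Let $\bar s$ be the copy of $q$.

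For each state $t$ not over $q$, add a twin $\tau(t)$. Also put $\tau(s)=\bar s$, and $\tau(t)=s$ for all other $t$ over $q$. Give the twins the transitions $\tau(t)\cdot a=\tau(t\cdot a)$. For each $t\neq s$ over $q$, redefine $t\cdot a$ to be $\tau(s\cdot a)$.

Call a non-empty sequence $v$ a *return* if it leads from $q$ to $q$ without visiting $q$ in between. By construction, $t\cdot v=\tau(s\cdot v)$ for every return $v$ and every $t\neq s$ over $q$. Thus exactly one of $s\cdot v$ and $t\cdot v$ equals $s$. By induction, every concatenation of returns takes exactly one of $s,\bar s$ to $s$.

After its first arrival at $q$, the history $w$ is such a concatenation. Add an entrance to whichever of $s,\bar s$ it takes to $s$. Then $w$ leads to $s$.

The size of this cover is bounded independently of $h$, $\phi$ and $w$. For large $h$, the original states can therefore keep their valuations, while each new state over $r$ receives $\sigma(r)\cup\eta$ for its own unused $\eta\subseteq H$. Lemma 1 shows that $\phi$ is possible after $w$. ∎

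### 4.2 When a suffix must be remembered

If a history ends in a region $C$, its *$C$-suffix* is its longest suffix whose path stays in $C$.

**Lemma 2.** *Let $w$ lead to a $d$-recurrent state $q$, and let $v$ be its $C_d(q)$-suffix, starting at $r$. A formula $\phi$ of depth at most $d$ is possible after $w$ iff some realisation has a state $t$ over $r$ with $t\cdot v\models\phi$.*

*Proof.* The forward direction follows from Lemma 1, as does the converse when $w=v$. Otherwise write $w=w'av$ and $r'=q_0\cdot w'$, so that $r'\notin C_d(q)$.

Every element of $R_d(q)$ is reachable from $q$ within $R_d(q)$, and $r'$ has an edge into $C_d(q)$. If $r'$ were in $R_d(q)$, it would therefore be in $C_d(q)$. So $r'\notin R_d(q)$.

Redirect to $t$ all $a$-transitions from states over $r'$. The run of $v$ from $t$ and the truth of $\phi$ at $t\cdot v$ use only transitions from states over $R_d(q)$, so neither is affected. From any state over $q_0$, the history $w$ now leads to $t\cdot v$. ∎

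Let $t$ lie over a region $C$ in a realisation. The states reachable from $t$ along paths in $C$ form a cover of $C$ with root $t$. Forgetting the valuations, we call this a *$C$-fragment*. Two fragments are identified if there is an isomorphism between them preserving the root, $\pi$ and the transitions.

**Lemma 3.** *There are at most $2^{\lambda(C)hL+O(L)}$ $C$-fragments.*

*Proof.* Let a fragment have $n_q$ states over $q$. Every state except possibly the root has an incoming transition, so $n$ satisfies (1) with 1 added to the right-hand sides. The states had distinct valuations, so $n$ satisfies (2) with the right-hand sides multiplied by $L$. Summing these inequalities with weights given by a fixed optimal solution of the dual programme, we get
$$\sum_q(\deg_C(q)-1)n_q\leq\lambda(C)L+O(1).\tag{3}$$

Fix $n$ and number the states over each $q$. There are at most $N$ choices of root and at most $N^{\sum_q\deg_C(q)n_q}$ choices of transitions. An automorphism fixing the root fixes every state reachable from it, so each fragment is counted $\prod_q n_q!$ times. Moreover, $n_q!\geq N^{n_q}e^{-N}$, by the series for $e^N$.

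There are at most $N^m$ vectors $n$. By (3), the total is at most
$$N^{m+1}e^{mN}N^{\lambda(C)L+O(1)}=2^{\lambda(C)hL+O(L)}.\qquad∎$$

The *effect* of a path $v$ in $C$ consists of its starting point $r$ and, for every $C$-fragment rooted over $r$, the state to which $v$ takes the root. It determines $t\cdot v$ for every $t$ over $r$ in every realisation. It can also be updated when $v$ is extended by an edge of $C$. If there are $f$ fragments, there are at most $mN^f$ effects.

**Proposition 3.**

1. $\mathrm{mem}_d(\mathcal D^h)\leq 2^{2^{\kappa_dhL+O(L)}}$.
2. *If $\kappa_d=0$, then $\mathrm{mem}_d(\mathcal D^h)=O(L)$.*
3. $|\mathcal B(\mathcal D^h)|\leq2^{2^{\kappa_{m+1}hL+O(L)}}$.

*Proof.* (1) The tracker stores the current element of $Q$ and, for each $d$-region $C$ containing it, the effect of the $C$-suffix. On entering $C$, it initialises this to the effect of the empty path. Proposition 2 and Lemma 2 give correctness for large $h$. There are at most $m$ regions, so Lemma 3 gives the bound.

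(2) Every region $C$ is now a single cycle, so a $C$-suffix is determined by its endpoint and its length $j$. In a realisation, each state over $C$ has exactly one transition over an edge of $C$. If $j\geq N$, the endpoints of runs of length $j$ along these transitions are exactly the states on their cycles. Hence, for a given endpoint $q$, the condition in Lemma 2 is the same for all $j\geq N$.

It therefore suffices to store $\min(j,N)$ for each region. A suffix of length at least $m$ visits every state of its region in its last $m$ steps, so at most one stored number is at least $m$. This leaves $O(N)=O(L)$ states.

(3) The $(m+1)$-regions are the strongly connected components of $Q$ that contain an edge. A history splits into at most $m$ paths within components, separated by single actions. Its state in $\mathcal B(\mathcal D^h)$ is determined by these actions and the effects of these paths, the paths in edgeless components being empty. Apply Lemma 3. ∎

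## 5 What a tracker cannot forget

Fix a $d$-recurrent state $q$, its region $C=C_d(q)$, and a shortest history $w_0$ leading to $q$. A *loop* is a possibly empty action sequence whose path leads from $q$ to $q$ within $C$. Assume $h\geq2$.

### 5.1 A formula that holds only once

Enumerate the subsets of $H$ as $\eta_0,\dots,\eta_{L-1}$, and write $\sigma_i(r)=\sigma(r)\cup\eta_i$. The silent alarm of the introduction is expressed by
$$\psi_q\;=\;\chi(\sigma_1(q))\wedge\bigwedge_{1\leq|u|\leq d}[u]\,\chi(\sigma_0(q\cdot u)).$$
This formula has depth $d$ and size $O(h)$.

**Lemma 4.** *If $s$ lies over $q$ in a realisation and $s\models\psi_q$, then $s\cdot v\not\models\psi_q$ for every non-empty loop $v$.*

*Proof.* We show that $s\cdot v$ has valuation $\sigma_0(q\cdot v)$ for every non-empty path $v$ from $q$ within $C$. For $|v|=1$ this is part of $\psi_q$.

Suppose it holds for $v$. Since $C\subseteq R_d(q)$, there is a $u$ with $1\leq|u|<d$ and $q\cdot u=q\cdot v$. The states $s\cdot u$ and $s\cdot v$ have the same valuation, and so are equal. Thus $s\cdot va=s\cdot ua$ has valuation $\sigma_0(q\cdot va)$, as required. ∎

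The *countdown* is the realisation with states $\sigma_i(r)$ and transitions
$$\sigma_i(r)\cdot a=\begin{cases}\sigma_{i-1}(r\cdot a)&\text{if }r=q\text{ and }i\geq1,\\ \sigma_i(r\cdot a)&\text{otherwise.}\end{cases}$$
In it, $\sigma_1(q)\models\psi_q$. We call its levels $i=0,1$ the *trap*.

**Proposition 4.** *A deterministic automaton that decides whether $\neg\psi_q$ is known has at least $L-1$ states.*

*Proof.* Let $c$ be a shortest non-empty loop. Starting the countdown at $\sigma_{L-1}(q_0)$ shows that $\psi_q$ is possible after $w_0c^{L-2}$. For $j\geq N$, the state of any hypothesis after $w_0c^j$ recurs after further copies of $c$. By Lemma 4, $\neg\psi_q$ is then known.

In an automaton with at most $L-2$ states, the state reached after $w_0c^{L-2}$ would recur after $w_0c^j$ for arbitrarily large $j$. This is a contradiction. ∎

### 5.2 Independent traps

We next construct many hypotheses whose traps can be sprung one at a time. The tool is the following theorem of Maurer and Rhodes [4]: *if $G$ is a finite non-abelian simple group, every function $G^n\to G$ is given by a product of its variables, their inverses and constants from $G$.* We apply it to the alternating group on $\{1,\dots,g\}$. For $g\geq5$, this group is non-abelian, simple and generated by two elements. Permutations act on the right.

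The *rank* of a strongly connected cover is its number of transitions minus its number of states, plus one.

**Proposition 5.** *Let $W$ be a strongly connected cover of $C$ of rank $\rho\geq4$, and let $g\geq5$ be an integer with*
$$g\,|\pi^{-1}(X)|\leq(L-3)\,\mathrm{cap}(X)\qquad\text{for all }X\subseteq C.\tag{4}$$
*Then there are a set $\Gamma$ of size $(g!/2)^{\rho-3}$, histories $w_I$ for $I\subseteq\Gamma$, and action sequences $z_\gamma$ for $\gamma\in\Gamma$, such that*
$$\psi_q\text{ is possible after }w_Iz_\gamma\quad\text{iff}\quad\gamma\in I.$$
*In particular, a deterministic automaton that decides whether $\neg\psi_q$ is known has at least $2^{|\Gamma|}$ states.*

*Proof.* Choose $t_0\in W$ over $q$. Build up the graph of $W$ from $t_0$ by repeatedly adding an *ear*: a missing edge that starts in the part already built, followed by a shortest path back to that part. The part built stays strongly connected. Each ear increases the number of edges minus the number of vertices by one, so there are $\rho$ ears.

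Let $e_i$ be the first edge of ear $i$. Choose a closed walk at $t_0$ that traverses ear $i$ once and otherwise uses only earlier ears, and let $c_i$ be its action sequence. Each $c_i$ is a loop.

Let $G$ be the alternating group on $\{1,\dots,g\}$, with generators $\alpha,\beta$, and put $\Gamma=G^{\rho-3}$. For $\gamma\in\Gamma$, label the edges of $W$ by elements of $G$ so that the products along $c_1,\dots,c_\rho$ are, respectively,
$$\alpha,\ \beta,\ \gamma_1,\ \dots,\ \gamma_{\rho-3},\ \mathrm{id}.$$
To do so, label all edges other than the $e_i$ by the identity, and solve for the labels of $e_1,\dots,e_\rho$ in order. This works because $c_i$ contains $e_i$ once and no later $e_j$.

We turn this labelling into a hypothesis $\mathcal D_\gamma$ in four steps.

1. Take the states $W\times\{1,\dots,g\}$. If the edge $(t,a)$ of $W$ has label $\theta$, put $(t,j)\cdot a=(t\cdot a,j\theta)$.
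2. Add the trap. If $\pi(t)\cdot a\notin C$, put $(t,j)\cdot a=\sigma_0(\pi(t)\cdot a)$.
3. The run of $c_\rho$ from $(t_0,2)$ uses exactly one transition over $e_\rho$. Redirect it to the level-1 state of the trap over the same element of $Q$.
4. Add an entrance to $(t_0,1)$, using the valuations $\sigma_2(r)$.

It remains to give the states $(t,j)$ distinct compatible valuations whose $H$-parts avoid $\eta_0,\eta_1,\eta_2$. A set of these states with projection $X$ has at most $g|\pi^{-1}(X)|$ elements, and $(L-3)\mathrm{cap}(X)$ valuations are available to it. By (4) and Hall's marriage theorem, the assignment exists. Let $\mathcal D_\gamma$ be the reachable part. It is at $(t_0,1)$ after $w_0$.

Let $c'$ be the shortest prefix of $c_\rho$ that includes $e_\rho$ and ends over $q$. It is a non-empty loop.

*Claim 1.* For each $\gamma\in\Gamma$ there is a loop $u_\gamma$ such that, starting from $(t_0,1)$,

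- in $\mathcal D_\gamma$, the sequence $u_\gamma c'$ leads to a state satisfying $\psi_q$;
- in every $\mathcal D_\delta$ with $\delta\neq\gamma$, the sequence $u_\gamma c_\rho$ leads back to $(t_0,1)$.

*Proof of Claim 1.* Apply the Maurer–Rhodes theorem to the function $\Gamma\to G$ that maps $\gamma$ to the cycle $(1\,2\,3)$ and everything else to the identity. As $G$ is finite, we can replace inverses by positive powers, and constants by products of $\alpha$ and $\beta$. Substitute $c_1$ for $\alpha$, $c_2$ for $\beta$, and $c_{i+2}$ for the $i$th variable. Call the result $u_\gamma$.

This loop avoids $e_\rho$. It therefore takes $(t_0,1)$ to $(t_0,2)$ in $\mathcal D_\gamma$, and to $(t_0,1)$ in every other $\mathcal D_\delta$. From $(t_0,2)$, the sequence $c'$ enters level 1 of the trap and ends at $\sigma_1(q)$. From $(t_0,1)$, the sequence $c_\rho$ uses a different transition over $e_\rho$, since the labels are permutations. It avoids the trap and returns to $(t_0,1)$. This proves Claim 1.

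To establish that $\neg\psi_q$ is known, we must control *all* hypotheses, including those not of the form $\mathcal D_\gamma$. Say that a loop $v$ *spends* a hypothesis if $\psi_q$ holds in it after $w_0v'$ for some loop $v'$ that is a prefix of $v$. Say that $v$ is *$I$-safe* if every $\mathcal D_\delta$ with $\delta\in I$ is at $(t_0,1)$ after $w_0v$.

The empty loop is $I$-safe, and there are finitely many hypotheses. We can thus choose an $I$-safe loop $v_I$ that spends as many hypotheses as possible. Put $w_I=w_0v_I$ and $z_\gamma=u_\gamma c'$.

*Claim 2.* $\psi_q$ is possible after $w_Iz_\gamma$ iff $\gamma\in I$.

*Proof of Claim 2.* If $\gamma\in I$, then $\mathcal D_\gamma$ is a witness, by Claim 1.

Suppose $\gamma\notin I$. By Claim 1, $v_Iu_\gamma c_\rho$ is $I$-safe. It spends every hypothesis spent by $v_I$ and so, by maximality, no others. Now suppose that $\psi_q$ holds in some hypothesis after $w_0v_Iu_\gamma c'$. That hypothesis is spent by $v_Iu_\gamma c_\rho$, and hence by $v_I$. It therefore satisfies $\psi_q$ at two moments over $q$ that are separated by a non-empty loop, contradicting Lemma 4. This proves Claim 2.

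Finally, if $I\neq J$, then $w_I$ and $w_J$ are distinguished by $z_\gamma$ for any $\gamma$ in exactly one of the two sets. They must lead to different states of the automaton. ∎

**Example 3.** In the light switch domain with $d=3$, take $q=s_0$ and $W=C=Q$. Then $\rho=5$, and we can take $g=2(2^h-3)$. For $h=3$, keeping track of the one formula $\neg\psi_q$ requires at least $(10!/2)^2>3\cdot10^{12}$ bits. For $h=4$, it requires at least $(26!/2)^2>10^{52}$ bits.

### 5.3 The memory required for implicit knowledge

To match the upper bound, we need covers whose proportions are those of an optimal solution of the linear programme.

**Lemma 5.** *If positive integers $(n_r)_{r\in C}$ satisfy (1), there is a strongly connected cover of $C$ with $n_r$ states over each $r$.*

*Proof.* The right-hand side of (1) counts the transitions that need a target over the given state. We can therefore choose the targets so that every state has an incoming transition. Among such covers, take one with the fewest strongly connected components.

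Suppose there is more than one. Then there are distinct components $Y$ and $Z$ such that no transition enters $Y$ from outside and none leaves $Z$. Since every state has an incoming transition, $Y$ contains a transition $t\to t'$. Since $Z$ is closed under transitions and $C$ is strongly connected, $Z$ contains a transition $s\to s'$ with $\pi(s')=\pi(t')$.

Replace these by $t\to s'$ and $s\to t'$. All in-degrees are preserved. Within $Y$, shortest paths to $t$ and from $t'$ did not use the removed transition, and likewise for $s$ and $s'$ within $Z$. Hence $Y\cup Z$ is now strongly connected, and the other components are still strongly connected. This contradicts minimality. ∎

**Theorem 1.** *For every domain $\mathcal D$ and every depth $d$, exactly one of the following holds.*

1. *The reduced domain has no cycle of length less than $d$, and $\mathrm{mem}_d(\mathcal D^h)=m$ for all sufficiently large $h$.*
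2. *It has such a cycle, every $d$-region induces a single cycle, and $\mathrm{mem}_d(\mathcal D^h)=\Theta(2^h)$.*
3. *Some $d$-region does not induce a single cycle. Then $\kappa_d\geq1$ and*
$$\log\log\mathrm{mem}_d(\mathcal D^h)=\kappa_d\,h2^h+O(2^h\log h).$$

*In cases 2 and 3, the lower bound already holds for deciding whether one formula, of depth $d$ and size $O(h)$, is known.*

*Proof.* Case 1 follows from Proposition 2, and case 2 from Propositions 3 and 4. The upper bound in case 3 is in Proposition 3.

For the lower bound, choose $C=C_d(q)$ with $\lambda(C)=\kappa_d$. Let $x$ be a rational optimal solution with common denominator $b$, and put
$$\ell=bh,\qquad n_r=\ell x_r+1,\qquad g=\Big\lfloor\frac{L-3}{\ell+1}\Big\rfloor.$$
Both $x$ and the all-ones vector are feasible. Hence $n$ satisfies (1), and $\sum_{r\in X}n_r\leq(\ell+1)\mathrm{cap}(X)$ for all $X\subseteq C$. Lemma 5 gives a strongly connected cover satisfying (4), of rank
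$$\rho=1+\sum_r(\deg_C(r)-1)n_r\geq1+\ell\kappa_d.$$
For large $h$, we have $\rho\geq4$ and $g\geq5$, so Proposition 5 gives
$$\log\log\mathrm{mem}_d(\mathcal D^h)\geq(\ell\kappa_d-2)\log(g!/2)\geq(\ell\kappa_d-2)\,g\,(\log g-O(1)).$$
Here $(\ell\kappa_d-2)g=\kappa_dL-O(L/h)$ and $\log g=h-O(\log h)$. The right-hand side is therefore $\kappa_dhL-O(L\log h)$. ∎

We also obtain the growth rate of the behavioural equivalence domain.

**Theorem 2.** *For every domain with $|A|\geq2$, we have $\kappa_{m+1}\geq|A|-1$ and*
$$\log\log|\mathcal B(\mathcal D^h)|=\kappa_{m+1}\,h2^h+O(2^h\log h).$$

*Proof.* A strongly connected component $C$ of $Q$ with no outgoing edges is an $(m+1)$-region. The all-ones vector gives $\lambda(C)\geq(|A|-1)|C|$. Since $\mathcal B(\mathcal D^h)$ is an $(m+1)$-tracker, Theorem 1 gives the lower bound. Proposition 3 gives the upper bound. ∎

In particular, the estimate $O(2^{|P|})$ mentioned for this state space in [1, Section 8] does not hold in general. On the other hand, the construction of [1] has the optimal exponent: no representation of all implicit knowledge can improve on $\kappa_{m+1}$.

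**Corollary 1.** *Fix $k\geq2$ actions. Every domain over $n$ symbols has $\mathrm{mem}_1\leq2^n$. For each $d\geq2$, the largest value of $\mathrm{mem}_d$ among these domains is*
$$2^{2^{(k-1)n2^n+O(2^n\log n)}}.$$

*Proof.* The first statement follows from Proposition 1. Let $\mathcal O$ be the one-state domain over the empty vocabulary. It has $\kappa_d=k-1$ for all $d\geq2$, so $\mathcal O^n$ attains the bound by Theorem 1.

For any domain $\mathcal D$ over the same $n$ symbols, erasing the observations of a hypothesis for $\mathcal D$ gives a hypothesis for $\mathcal O^n$. Hence $\mathrm{mem}_d(\mathcal D)\leq|\mathcal B(\mathcal D)|\leq|\mathcal B(\mathcal O^n)|$, and Theorem 2 applies. ∎

## 6 Representing implicit knowledge in DEL

It is asked in [1] whether implicit knowledge can be represented by DEL event models. We allow these models to use auxiliary symbols, and determine how many they need.

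We use single-agent DEL as in [1, Section 2]. An epistemic model is a finite set of worlds with valuations and an equivalence relation, and $K$ quantifies over the equivalence class, or *component*, of the current world. An event model is a finite set of events with an equivalence relation, preconditions (which may contain $K$), and postconditions that make symbols true, false or unchanged.

The update $\mathcal M\otimes\mathcal E$ pairs each world with each event whose precondition it satisfies, applies the postcondition, and relates pairs coordinatewise. The modality $[\mathcal E]$ quantifies over the successors of a world in this update. A component is determined up to bisimilarity by its set of valuations, and updates respect bisimilarity.

**Definition 7.** Let $\mathcal M_0$ be a non-empty model with one component, and let $(\mathcal E_a)_{a\in A}$ be event models, all over $P'\supseteq P\cup H$. Write $\mathcal M_w$ for the result of updating along $w$, and $\phi^{\mathcal E}$ for $\phi$ with each $[a]$ replaced by $[\mathcal E_a]$. These models are *$d$-correct* if, for every history $w$, every world of $\mathcal M_w$, and every formula $\phi$ over $P\cup H$ of depth at most $d$,
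$$K\phi^{\mathcal E}\text{ holds at that world}\quad\text{iff}\quad\phi\text{ is known after }w.$$

**Theorem 3.** *Let $d\geq1$. There always exist $d$-correct models for $\mathcal D^h$. The least size of their vocabulary is $O(h)$ if $\kappa_d=0$, and otherwise it is*
$$\kappa_d\,h2^h+O(2^h\log h).$$

*Proof.* By Theorem 1, it suffices to prove the following two claims.

*Claim 1.* If there are $d$-correct models over $P'$, then $\mathrm{mem}_d(\mathcal D^h)\leq m\,2^{2^{|P'|}}$.

*Proof of Claim 1.* The formula $\neg[a]\bot$ is always known, so every world of every $\mathcal M_w$ has a successor under $\mathcal E_a$. For each valuation set $U$ of a component of some $\mathcal M_w$, and each action $a$, choose a component of its update with $\mathcal E_a$. Let $U\cdot a$ be the valuation set of that component.

Starting from $\mathcal M_0$, this automaton takes $w$ to the valuation set of a component of $\mathcal M_w$. By correctness, that set determines the known formulas of depth at most $d$. The product of the automaton with the reduced domain is thus a $d$-tracker. This proves Claim 1.

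*Claim 2.* A $d$-tracker with $M$ states, all reachable, yields $d$-correct models over $\lceil\log\log(M+1)\rceil+O(h)$ symbols.

*Proof of Claim 2.* Introduce symbols $p_u$ for $p\in P\cup H$ and $|u|\leq d$, where $p_u=p$ for empty $u$. There are $O(h)$ of them. The *forecast* of a state $s$ is the valuation $\{p_u\mid p\in s\cdot u\}$.

Each forecast is described by a formula of depth at most $d$. Hence a tracker state $z$ determines the set $F_z$ of forecasts that are possible after the histories leading to $z$. Using $\lceil\log\log(M+1)\rceil$ further symbols, assign distinct non-empty sets $Y_z$ of valuations to the tracker states. Let $\mathcal U_z$ be the one-component model with valuation set $F_z\times Y_z$.

Say that $f'$ *continues $f$ along $a$* if $p_u\in f'\Leftrightarrow p_{au}\in f$ whenever $|u|<d$. Give $\mathcal E_a$ one event for each $z$, each $f\in F_z$, and each $(f',y')\in F_{z\cdot a}\times Y_{z\cdot a}$ such that $f'$ continues $f$ along $a$. Its precondition is
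$$\chi(f)\wedge K\bigvee_{v\in F_z\times Y_z}\chi(v)\wedge\bigwedge_{v\in F_z\times Y_z}\neg K\neg\chi(v),$$
and its postcondition sets the valuation to $(f',y')$. All events are indistinguishable.

Executing $a$ in the hypotheses shows that every $f\in F_z$ has a continuation in $F_{z\cdot a}$, and that every $f'\in F_{z\cdot a}$ continues some $f\in F_z$. Hence $\mathcal U_z\otimes\mathcal E_a$ is bisimilar to $\mathcal U_{z\cdot a}$.

By induction on $\phi$ of depth at most $d$, the formula $\phi^{\mathcal E}$ holds at $(f,y)$ in $\mathcal U_z$ iff $\phi$ holds at a state $s$ with forecast $f$. For the modal step, the world has at least one $\mathcal E_a$-successor, and the forecasts of all such successors agree with that of $s\cdot a$ up to depth $d-1$. Taking $\mathcal M_0=\mathcal U_{z_0}$, where $z_0$ is the initial tracker state, proves Claim 2. ∎

Thus, with at least two actions and enough lookahead, every domain needs a DEL vocabulary exponentially larger than its own. For the light switch domain at depth 3, the required number of symbols is $(8+o(1))h2^h$.

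## 7 Related work

The domains, the notion of implicit knowledge and the behavioural equivalence domain are due to Bolander, Gierasimczuk and Occhipinti Liberman [1], who extend earlier work on fully observable action learning [2]. Their bounds concern the observation traces needed to identify the hypotheses. Ours concern what remains to be done after identification.

The closest work on that problem is Amir and Chang's simultaneous learning and filtering [3]. They maintain a set of pairs, each consisting of a transition relation and a current state. They point out that storing this set directly takes doubly exponential space, and that counting rules out an encoding that is compact for all sets. They give efficient algorithms for restricted kinds of actions. Counting sets does not say which sets can arise in a given domain, or whether they differ in what is known. Our lower bound holds for each fixed observable behaviour, with no informative observations and with a single query formula, and it comes with a matching exponent.

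For known systems, knowledge under perfect recall is handled by subset constructions, iterated for nested knowledge [10]. We have only one knowledge operator, and the additional exponential comes from uncertainty about the system. Zhang, Chen, Imani and Lan [11] characterise minimal memory in decision processes whose visible transitions permute a hidden mode. There the agent tracks one fixed permutation cover, whereas implicit knowledge quantifies over all covers that the vocabulary permits.

Several of our tools are classical. The counting in Lemma 3 adapts the usual enumeration of accessible automata (see [8]). For a one-state reduced domain it gives the familiar quantity $(k-1+o(1))N\log N$, which is also the VC-dimension of $N$-state automata over $k$ letters [9]. The labelled covers in Proposition 5 are the permutation voltage graphs of Gross and Tucker [6]. Hiding a transition behind a particular action sequence goes back to Moore's combination locks [7]. Computing by words over a simple group is the idea of Maurer and Rhodes [4], also familiar from Barrington's theorem [5].

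## 8 Final remarks and future work

We end with three questions that our results leave open.

**Length of histories.** The histories $w_I$ are chosen by a maximality argument and may be extremely long. An agent that acts for only $T$ steps can store its whole history in $O(T)$ bits. It would be useful to know how the required memory grows with $T$ before it reaches the value in Theorem 1.

**Growing observable behaviour.** Proposition 1 and Corollary 1 are uniform over all domains, but the error term in Theorem 1 depends on the reduced domain. We have not determined the memory of individual domains whose reduced domain uses up a substantial part of the available valuations.

**Restricted hypotheses.** As in [1], we admitted every deterministic transition function over the vocabulary. A learner that considers only succinctly described actions has fewer hypotheses, and so knows more. Which natural restrictions also make this knowledge cheap to maintain beyond one step?
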